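# Are long expansions necessary? Short proofs for nonidentified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babii and Florens bound the risk of the Tikhonov estimator without the completeness condition and describe the limit law of its linear functionals. We derive these results from a single identity, obtained by treating the estimator and its residual as one unknown. Their Hilbert space and supremum norm bounds follow in a few lines under the original source and moment conditions. Their limit theorem for the i.i.d. functional IV regression follows under the original source and tuning conditions, with two corrections that examples show to be unavoidable. The centering constant changes, and the regimes with a Gaussian component need a Lindeberg condition.

**Keywords:** nonidentified models, Tikhonov regularization, augmented system, functional IV regression, linear functionals.

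**JEL Classifications:** C14, C26

## 1 Introduction

Instrumental variable models with an infinite-dimensional parameter commonly reduce to an equation

$$K\varphi=r,$$

in which the operator $K$ and the right side $r$ both have to be estimated. If $K$ has a null space, the data determine only the component $\varphi_1$ of $\varphi$ orthogonal to it. Babii and Florens (2024), henceforth BF, have three main results about the Tikhonov estimator $\hat\varphi$ of this component. Their Theorems 3.1 and 3.2 bound its risk in the Hilbert space and supremum norms. Their Theorem 4.1 gives Gaussian, weighted chi-squared, and mixed limits for its linear functionals.

The proofs in BF expand the inverse of $\alpha I+\hat K^*\hat K$, an operator that is quadratic in $\hat K$. For the limit theorem, this takes two five-term decompositions, a further split of one term into five, and both a central limit theorem and a moment inequality for degenerate U-statistics.

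We keep the residual $\hat r-\hat K\hat\varphi$ as a second unknown. The first-order conditions then form a system with operator

$$\begin{pmatrix}I&-\hat K^*/\sqrt\alpha\\ \hat K/\sqrt\alpha&I\end{pmatrix}.$$

This is the identity plus a skew-adjoint operator, so its inverse is a contraction whatever the null space may be. It is also affine in $\hat K$, so estimating the operator creates a single remainder. One bound on that remainder replaces the term-by-term analysis. The chi-squared component then appears as the inner product of two sample means, and only finite-dimensional central limit theorems are needed.

**Contribution and related literature.** Our first contribution is a short proof of the two risk bounds under the assumptions of BF. The bounds are theirs, although one term of the uniform bound turns out to be redundant. They build on Carrasco, Florens, and Renault (2007), Darolles, Fan, Florens, and Renault (2011), and, for nonidentified models, Florens, Johannes, and Van Bellegem (2011). The device that we use is the augmented system of numerical least squares. See Björck (1967) for the system, Saunders (1995) for its regularized version, and Benzi, Golub, and Liesen (2005) for the sign convention that makes its symmetric part positive. What we add is its application to these statistical results.

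Our second contribution is a short proof of the limit theorem. This theorem cannot be proved exactly as printed. Its centering constant contains the whole instrument where a projection of the instrument belongs. Its regimes with a Gaussian component also require a Lindeberg condition, which Babii and Florens (2018) assumed and which the later hypotheses do not imply. We prove all three regimes with these corrections. In the mixed regime, we also show that a range condition on the instrument makes the two components independent. Diagonalizing and truncating a quadratic statistic is a classical argument; see Gregory (1977) and Serfling (1980), Section 5.5. Babii and Florens (2018) already write the limit as a product of Gaussian elements when $K=0$, and related finite-dimensional limits go back to Phillips (1989).

Other recent work studies different estimators or different asymptotics. Bennett et al. (2022) and Shen et al. (2026) construct debiased estimators of functionals when solutions are not unique or do not exist. Han, Lane, and Sokullu (2026) obtain rates when the operator drifts toward irrelevance of the instrument.

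Section 2 fixes the setting, and Sections 3 and 4 state the theorems, numbered as in BF. Section 5 concludes. Appendix A.1 proves all three theorems, and Appendix A.2 gives the examples behind the corrections. Appendix A.3 covers the other regularization schemes treated by BF.

## 2 Identification

Let $\mathcal E$ and $\mathcal H$ be real separable Hilbert spaces, let $K:\mathcal E\to\mathcal H$ be a bounded linear operator, and let $r=K\varphi$. We write $\mathcal N$ and $\mathcal R$ for null spaces and ranges. Split

$$\varphi=\varphi_0+\varphi_1,\qquad \varphi_0\in\mathcal N(K),\quad \varphi_1\in\mathcal N(K)^\perp .$$

All solutions of the equation share the component $\varphi_1$, which BF call the best approximation, and $K\varphi_1=r$. Completeness means that $\mathcal N(K)=\{0\}$. We never assume it.

## 3 Nonasymptotic Risk Bounds

Given an estimator $\hat r$, a bounded operator $\hat K$ estimating $K$, and a number $\alpha_n>0$, the Tikhonov estimator is

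$$\hat\varphi=(\alpha_nI+\hat K^*\hat K)^{-1}\hat K^*\hat r .$$

### 3.1 Hilbert Space Risk

The two hypotheses below are those of BF. The first is a source condition, and the second measures the quality of $(\hat r,\hat K)$.

**Assumption 3.1.** *For some $\beta,C>0$, the pair $(\varphi,K)$ lies in*

$$\mathcal F=\left\{(\varphi,K):\ \varphi_1=(K^*K)^{\beta/2}\psi,\ \ \|\psi\|^2\vee\|\varphi_0\|\vee\|K\|\le C\right\}.$$

**Assumption 3.2.** *Uniformly over $\mathcal F$, we have $\mathbb E\|\hat r-\hat K\varphi_1\|^2\le C_1\delta_n$ and $\mathbb E\|\hat K-K\|^2\le C_2\rho_{1n}$, where $\delta_n,\rho_{1n}\to0$.*

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 with $\beta\in(0,2]$,*

$$\sup_{\mathcal F}\mathbb E\|\hat\varphi-\varphi_1\|^2=O\left(\frac{\delta_n+\rho_{1n}\alpha_n^{\beta\wedge1}}{\alpha_n}+\alpha_n^\beta\right).$$

### 3.2 $L_\infty$ Risk

Let $D\subset\mathbf R^p$ be compact, let $(C(D),\|\cdot\|_\infty)$ be continuously embedded in $\mathcal E$, and let $K^*$ and $\hat K^*$ take values in $C(D)$. For $L:\mathcal H\to C(D)$, put $\|L\|_{2,\infty}=\sup_{\|g\|\le1}\|Lg\|_\infty$.

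**Assumption 3.3.** *Uniformly over $\mathcal F$, we have $\|K^*\|_{2,\infty}\le C_3$ and $\mathbb E\|\hat K^*-K^*\|_{2,\infty}^2\le C_3\rho_{2n}$, where $\rho_{2n}\to0$.*

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold with $\beta\in(0,2]$ and with $\varphi_1=(K^*K)^{\beta/2}K^*\psi$ in the definition of $\mathcal F$. Then*

$$\sup_{\mathcal F}\mathbb E\|\hat\varphi-\varphi_1\|_\infty=O\left(\frac{\delta_n^{1/2}+\rho_{2n}^{1/2}\alpha_n^{1/2}}{\alpha_n}+\alpha_n^{\beta/2}\right).$$

This implies the bound of BF, whose numerator has the additional term $\rho_{1n}^{1/2}\alpha_n^{\frac{\beta+1}{2}\wedge1}$.

## 4 Linear Functionals

The limit theorem concerns the functional IV regression of Florens and Van Bellegem (2015),

$$Y=\langle Z,\varphi\rangle+U,\qquad \mathbb E[UW]=0,$$

with $X=(Y,Z,W)\in\mathbf R\times\mathcal E\times\mathcal H$. Here $r=\mathbb E[YW]$ and $K\phi=\mathbb E[\langle Z,\phi\rangle W]$, and $\hat r$ and $\hat K$ are the corresponding sample means.

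**Assumption 4.1.** *The observations $X_1,\dots,X_n$ are i.i.d. copies of $X$, with $\mathbb E\|UW\|^2<\infty$ and $\mathbb E[\|Z\|^2\|W\|^2]<\infty$.*

BF impose several further moment conditions, as well as a nondegeneracy condition on $W$. We do not need them.

Fix $\mu=\mu_0+\mu_1$ with $\mu_0\in\mathcal N(K)$ and $\mu_1\in\mathcal N(K)^\perp$. Let $P_0$ be the orthogonal projection on $\mathcal N(K^*)$, and put $W^0=P_0W$ and $W^1=W-W^0$. Define

$$\varepsilon=Y-\langle Z,\varphi_1\rangle,\qquad v_n=K(\alpha_nI+K^*K)^{-1}\mu_1,\qquad s_n^2=\mathbb E\langle\varepsilon W,v_n\rangle^2,\qquad \pi_n=\frac{\sqrt n}{s_n}.$$

The sequence $\pi_n$ and the tuning conditions below are those of BF.

**Assumption 4.2.** *(i) $\mu_1\in\mathcal R((K^*K)^\gamma)$ for some $\gamma>0$. (ii) The sequence $\pi_n$ is finite, and*

$$\alpha_n\to0,\quad n\alpha_n\to\infty,\quad n\alpha_n^{1+(\beta\wedge1)}\to0,\quad \pi_n\alpha_n^{(\gamma+\beta/2)\wedge1}\to0,\quad \frac{\pi_n\alpha_n^{\gamma\wedge\frac12}}{n\alpha_n}\to0 .$$

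Two more conditions enter only some parts of the theorem. The first is the Lindeberg condition for $\xi_n=\langle\varepsilon W,v_n\rangle/s_n$, and the second is a range condition on the instrument:

$$\mathbb E\left[\xi_n^2\,\mathbf 1\{|\xi_n|>c\sqrt n\}\right]\to0\quad\text{for every }c>0, \tag{L}$$

$$W^1\in\mathcal R((KK^*)^{\tilde\gamma})\ \text{ a.s.},\quad\text{for some }\tilde\gamma>0\text{ with }\gamma+\tilde\gamma\ge1/2. \tag{R}$$

BF print the range condition with $W$ and $K^*K$. Since $K^*K$ acts on $\mathcal E$ while $W$ lies in $\mathcal H$, we read it as (R).

Let $X'$ be an independent copy of $X$. Let $(\lambda_j)$ be the eigenvalues of the integral operator $T$ on $L_2(X)$ with kernel

$$h(X,X')=\tfrac12\langle W^0,W^{0\prime}\rangle\left\{\langle Z,\mu_0\rangle\varepsilon'+\langle Z',\mu_0\rangle\varepsilon\right\}.$$

For independent chi-squared variables $\chi_j^2$ with one degree of freedom, put

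$$Q=\mathbb E\left[\|W^0\|^2\varepsilon\langle Z,\mu_0\rangle\right]+\sum_j\lambda_j(\chi_j^2-1).$$

**Theorem 4.1.** *Let Assumptions 3.1, 4.1, and 4.2 hold.*

1. *If $\pi_n=o(n\alpha_n)$, then $\pi_n\langle\hat\varphi-\varphi_1,\mu\rangle\xrightarrow{d}N(0,1)$ if and only if (L) holds.*
2. *If $n\alpha_n=o(\pi_n)$, then $n\alpha_n\langle\hat\varphi-\varphi_1,\mu\rangle\xrightarrow{d}Q$.*
3. *If $\pi_n=n\alpha_n$ and (L) and (R) hold, then $n\alpha_n\langle\hat\varphi-\varphi_1,\mu\rangle\xrightarrow{d}N+Q$, where $N\sim N(0,1)$ is independent of $Q$.*

BF leave the joint law of $N$ and $Q$ unspecified. Our statement also makes two corrections to theirs.

First, BF print $\|W\|^2$ in the constant of $Q$. This is a slip, since the law of large numbers in their own proof gives $\|W^0\|^2$. The two constants differ in Example A.2.1.

Second, BF do not list (L). They deduce it by an inequality that treats the element $V$ in $W^1=(KK^*)^{\tilde\gamma}V$ as bounded. Nothing true is lost in our formulation, whether or not this boundedness is counted among their hypotheses:

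- If it is counted, then only the second regime can occur; see Remark A.2.1. Part 2 needs neither (L) nor (R).
- If it is not, then the first and third regimes do occur, and both conclusions can fail without (L); see Example A.2.2.

Remark A.2.1 also shows that $\mathbb E\|\varepsilon W\|^4<\infty$ is sufficient for (L).

## 5 Conclusion

The Tikhonov estimator and its residual solve a system that is affine in the estimated operator and has a contractive inverse. Under the source and moment conditions of BF, the two coordinates of this system give the two risk bounds. Under their tuning conditions, the same system reduces a linear functional in the functional IV regression to a sample mean and an inner product of sample means. The corrected limit theorem follows from this reduction.

# APPENDIX

## A.1 Proofs of Main Results

Write $\alpha=\alpha_n$ and

$$e=\hat r-\hat K\varphi_1,\qquad \Delta=\hat K-K,\qquad S=\alpha(\alpha I+K^*K)^{-1},\qquad \tilde S=\alpha(\alpha I+KK^*)^{-1}.$$

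Constants hidden in $\lesssim$ do not depend on $n$, and in the risk bounds they are uniform over $\mathcal F$. Since $\alpha^{1-t}\lambda^t\le\alpha+\lambda$ for $t\in[0,1]$, the spectral theorem gives, for each $t\ge0$,

$$\|S(K^*K)^t\|\vee\|\tilde S(KK^*)^t\|\le\sup_{0\le\lambda\le\|K\|^2}\frac{\alpha\lambda^t}{\alpha+\lambda}\lesssim\alpha^{t\wedge1}. \tag{A.1}$$

The population version of $\hat\varphi$ is $\varphi_\alpha=(\alpha I+K^*K)^{-1}K^*r=\varphi_1-S\varphi_1$. In terms of the residuals $\hat u=\hat r-\hat K\hat\varphi$ and $u=r-K\varphi_\alpha$, the definitions of $\hat\varphi$ and $\varphi_\alpha$ read

$$\alpha\hat\varphi=\hat K^*\hat u,\qquad \alpha\varphi_\alpha=K^*u. \tag{A.2}$$

On $\mathcal E\oplus\mathcal H$, define

$$A(\phi,g)=(-K^*g,\,K\phi),\qquad M=I+\alpha^{-1/2}A,\qquad z=\left(\sqrt\alpha\,(\varphi_\alpha-\varphi_1),\,u\right).$$

Define $\hat A,\hat M,\hat z$ in the same way from $\hat K,\hat\varphi,\hat u$. Then $\tau:=\|\hat M-M\|=\|\Delta\|/\sqrt\alpha$.

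**Lemma A.1.1.** *The operators $M$ and $\hat M$ have inverses of norm at most one, and*

*(i) $\|z\|^2=\alpha\langle S\varphi_1,\varphi_1\rangle$;*

*(ii) $\|\hat z-z\|\le\|e\|+\tau\|z\|$;*

*(iii) $M(\hat z-z)=(0,e)+\omega$, where $\|\omega\|\le\tau\|\hat z\|$.*

*Proof.* Since $A^*=-A$, we have $\langle Mx,x\rangle=\langle M^*x,x\rangle=\|x\|^2$. Thus $M$ and $M^*$ are bounded below by one, so $M$ is invertible and $\|M^{-1}\|\le1$. The same holds for $\hat M$. By (A.2),

$$Mz=(-\sqrt\alpha\,\varphi_1,\,0),\qquad \hat M\hat z=(-\sqrt\alpha\,\varphi_1,\,e).$$

The inner product of the first equation with $z$ is (i). Subtracting the equations gives the identity $\hat M\hat z-Mz=(0,e)$. Its two rearrangements

$$\hat M(\hat z-z)=(0,e)-(\hat M-M)z,\qquad M(\hat z-z)=(0,e)-(\hat M-M)\hat z$$

give (ii) and (iii). $\square$

*Proof of Theorem 3.1.* By (i) and (A.1), for any $\beta>0$,

$$\|z\|^2=\alpha\langle S(K^*K)^\beta\psi,\psi\rangle\lesssim\alpha^{1+(\beta\wedge1)}. \tag{A.3}$$

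The first coordinate of $\hat z-z$ is $\sqrt\alpha(\hat\varphi-\varphi_\alpha)$. For $\beta\le2$, (ii) and (A.1) therefore give

$$\|\hat\varphi-\varphi_1\|\le\frac{\|\hat z-z\|}{\sqrt\alpha}+\|S\varphi_1\|\lesssim\frac{\|e\|+\|\Delta\|\alpha^{(\beta\wedge1)/2}}{\sqrt\alpha}+\alpha^{\beta/2}.$$

Square and take expectations. $\square$

*Proof of Theorem 3.2.* Now $S\varphi_1=K^*\tilde S(KK^*)^{\beta/2}\psi$, so $\|S\varphi_1\|_\infty\lesssim\alpha^{\beta/2}$ by (A.1). By (i), (A.1), and $\|\tilde S\|\le1$,

$$\|z\|^2=\alpha\langle\tilde S(KK^*)^{1+\beta}\psi,\psi\rangle\lesssim\alpha^2\wedge\alpha .$$

Put $d=\|\Delta^*\|_{2,\infty}$. The embedding gives $\|\Delta\|=\|\Delta^*\|\lesssim d$. Hence $\|\hat u-u\|\lesssim\|e\|+\sqrt\alpha\,d$ by (ii), while $\|u\|\le\|z\|\lesssim\sqrt\alpha$. By (A.2),

$$\alpha\|\hat\varphi-\varphi_\alpha\|_\infty=\|\hat K^*(\hat u-u)+\Delta^*u\|_\infty\lesssim(1+d)\left(\|e\|+\sqrt\alpha\,d\right).$$

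By the Cauchy–Schwarz inequality, the right side has expectation $O(\delta_n^{1/2}+\alpha^{1/2}\rho_{2n}^{1/2})$. Divide by $\alpha$ and add $\|S\varphi_1\|_\infty$. $\square$

*Proof of Theorem 4.1.* We have $\varepsilon=U+\langle Z,\varphi_0\rangle$ and $\mathbb E[\varepsilon W]=r-K\varphi_1=0$. Thus $e=n^{-1}\sum_i\varepsilon_iW_i$ is an average of centered, square-integrable i.i.d. elements. So is $\Delta$, in the Hilbert–Schmidt norm. Both are therefore $O_P(n^{-1/2})$, and $\tau=O_P((n\alpha)^{-1/2})=o_P(1)$. By (A.3), Assumption 4.2, and the lemma,

$$\|z\|=o(n^{-1/2}),\qquad \|\hat z\|=O_P(n^{-1/2}),\qquad \|\omega\|=O_P\left(\frac1{n\sqrt\alpha}\right)=o_P(n^{-1/2}). \tag{A.4}$$

*Step 1: the direction $\mu_1$.* The vector $m=(S\mu_1,\sqrt\alpha\,v_n)$ satisfies $M^*m=(\mu_1,0)$. Hence $\|m\|^2=\langle M^*m,m\rangle=\langle S\mu_1,\mu_1\rangle\lesssim\alpha^{(2\gamma)\wedge1}$. Taking the inner product of (iii) with $m/\sqrt\alpha$ gives

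$$\langle\hat\varphi-\varphi_1,\mu_1\rangle=\langle e,v_n\rangle+\frac{\langle\omega,m\rangle}{\sqrt\alpha}-\langle S\varphi_1,\mu_1\rangle .$$

The second term is $O_P(\alpha^{\gamma\wedge\frac12}/(n\alpha))$ by (A.4), and the third is $O(\alpha^{(\gamma+\beta/2)\wedge1})$ by (A.1). Assumption 4.2 makes both $o_P(1/\pi_n)$. Therefore

$$\pi_n\langle\hat\varphi-\varphi_1,\mu_1\rangle=N_n+o_P(1),\qquad N_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_n(X_i),\qquad \mathbb EN_n^2=1. \tag{A.5}$$

*Step 2: the direction $\mu_0$.* Apply $M^{-1}$ to (iii). Since $M^{-1}(0,e)=(\alpha^{-1/2}K^*\tilde Se,\ \tilde Se)$, the second coordinate gives

$$\|\hat u-\tilde Se\|\le\|z\|+\|\omega\|=o_P(n^{-1/2}).$$

As $\alpha\to0$, we have $\alpha/(\alpha+\lambda)\to\mathbf 1\{\lambda=0\}$ boundedly, so the contractions $\tilde S$ converge strongly to $P_0$. By dominated convergence,

$$n\,\mathbb E\|(\tilde S-P_0)e\|^2=\mathbb E\|(\tilde S-P_0)\varepsilon W\|^2\to0.$$

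Hence $\hat u=P_0e+o_P(n^{-1/2})$. Now $\varphi_1\perp\mu_0$ and $\hat K\mu_0=\Delta\mu_0=O_P(n^{-1/2})$, so (A.2) yields

$$n\alpha\langle\hat\varphi-\varphi_1,\mu_0\rangle=n\langle\hat u,\hat K\mu_0\rangle=Q_n+o_P(1),\qquad Q_n=n\langle P_0e,P_0\hat K\mu_0\rangle. \tag{A.6}$$

*Step 3: the law of $Q_n$.* The element $G(X)=(\varepsilon W^0,\langle Z,\mu_0\rangle W^0)$ of $\mathcal H\oplus\mathcal H$ is centered and square-integrable. Put $G_n=n^{-1/2}\sum_iG(X_i)$, and consider the bounded symmetric form

$$B\big((a,b),(a',b')\big)=\tfrac12\left(\langle a,b'\rangle+\langle b,a'\rangle\right).$$

Then $Q_n=B(G_n,G_n)$ and $h(X,X')=B(G(X),G(X'))$. In particular, $T$ is self-adjoint and Hilbert–Schmidt, and it annihilates constants. So the centered functions in $L_2(X)$ have a finite or countable orthonormal basis $(f_j)$ with $Tf_j=\lambda_jf_j$.

Let $c_j=\mathbb E[f_j(X)G(X)]$ and $g_{nj}=n^{-1/2}\sum_if_j(X_i)$. By Parseval's identity, $\sum_j\|c_j\|^2=\mathbb E\|G(X)\|^2$, and $G_n=\sum_jg_{nj}c_j$ in mean square. Moreover,

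$$B(c_j,c_k)=\mathbb E[f_j(X)h(X,X')f_k(X')]=\lambda_j\mathbf 1\{j=k\}.$$

It follows that $\sum_j|\lambda_j|<\infty$ and

$$Q_n=\sum_j\lambda_jg_{nj}^2 .$$

Taking expectations at $n=1$ gives $\sum_j\lambda_j=\mathbb E[\|W^0\|^2\varepsilon\langle Z,\mu_0\rangle]$. Thus $Q=\sum_j\lambda_j\chi_j^2$.

For fixed $k$, the vector $(g_{n1},\dots,g_{nk})$ converges in law to $N(0,I_k)$. Cutting the series for $Q_n$ or $Q$ after $k$ terms changes it by at most $\sum_{j>k}|\lambda_j|$ in $L_1$, uniformly in $n$. Test against bounded Lipschitz functions, and let $n\to\infty$ and then $k\to\infty$. This gives $Q_n\xrightarrow{d}Q$.

*Step 4: the three regimes.* Both $N_n$ and $Q_n$ are $O_P(1)$. By (A.5) and (A.6), the normalized functional equals $N_n$, $Q_n$, and $N_n+Q_n$ in the three respective regimes, up to $o_P(1)$. Part 2 is now Step 3. Part 1 is the Lindeberg–Feller theorem: for rowwise i.i.d. centered variables of variance one, the normalized sum converges to $N(0,1)$ if and only if (L) holds; see Kallenberg (2002), Chapter 5.

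For part 3, write $W^1=(KK^*)^{\tilde\gamma}V$. Since $v_n\perp W^0$, (A.1) with $t=\gamma+\tilde\gamma+\frac12\ge1$ gives

$$|\langle W,v_n\rangle|\le\|V\|\,\|(KK^*)^{\tilde\gamma}v_n\|\lesssim\|V\|. \tag{A.7}$$

Assumption 4.2 implies $n\alpha^2\to0$, so in this regime $s_n=(n\alpha^2)^{-1/2}\to\infty$. Hence $\xi_n\to0$ a.s. By the Cauchy–Schwarz inequality and dominated convergence,

$$|\mathbb E[\xi_nf_j]|\le\mathbb E\left[|\xi_nf_j|\mathbf 1\{|\xi_n|\le1\}\right]+\left(\mathbb E\left[f_j^2\mathbf 1\{|\xi_n|>1\}\right]\right)^{1/2}\to0 .$$

The covariance matrix of $(\xi_n,f_1,\dots,f_k)$ thus tends to $I_{k+1}$, and each coordinate satisfies the Lindeberg condition. By the multivariate Lindeberg theorem, $(N_n,g_{n1},\dots,g_{nk})\xrightarrow{d}N(0,I_{k+1})$. The truncation in Step 3 gives $N_n+Q_n\xrightarrow{d}N+Q$, with $N$ and $Q$ independent. $\square$

## A.2 Necessity of the Corrections

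This section supports the discussion after Theorem 4.1. It is not used in the proofs above.

**Remark A.2.1.** Suppose that $V$ is bounded and that $\mathbb E\varepsilon^2<\infty$, as the moment conditions of BF imply. Then $s_n=O(1)$ by (A.7). Hence $n\alpha/\pi_n=(n\alpha^2)^{1/2}s_n\to0$, which is the second regime.

Suppose instead that $\mathbb E\|\varepsilon W\|^4<\infty$. Step 1 gives $\|v_n\|\le\|m\|/\sqrt\alpha\lesssim\alpha^{(\gamma\wedge\frac12)-\frac12}$, so $\|v_n\|/s_n=o(\sqrt{n\alpha})$ by Assumption 4.2. Then $\mathbb E\xi_n^4/n=o(n\alpha^2)\to0$, which implies (L).

Both examples use the following model. Let $\mathcal E=\mathcal H$ have orthonormal basis $(b_j)_{j\ge0}$. Let $U$ and $\eta$ be uniform random signs, and let $\Pr(J=j)=\sigma_j=2^{-j}$ for $j\ge1$. Let $(\zeta_j)$ be centered variables with a common variance $\kappa\in\{0,1\}$. Take all these variables independent, and put

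$$\varphi=0,\qquad Y=U,\qquad Z=Ub_0+b_J,\qquad W=\eta b_1+(1+\zeta_J)b_{J+1}.$$

Then $Kb_0=0$, $Kb_j=\sigma_jb_{j+1}$ for $j\ge1$, and $W^0=\eta b_1\ne0$. Assumption 3.1 holds with $\beta=2$. All the moment conditions of BF hold, because $U$ and $Z$ are bounded and $\mathbb E\|W\|^2=2+\kappa$. Each value of $W$ is a finite combination of $b_1,b_2,\dots$. Hence the range condition holds for every $\tilde\gamma$, both in the form (R) and as printed in BF.

**Example A.2.1** (The centering constant). Take $\zeta_j=0$, $\mu=b_0+b_1$, $\gamma=1$, and $\alpha=n^{-2/3}$. Then $s_n^2\to2$, Assumption 4.2 holds, and $n\alpha=o(\pi_n)$. The kernel is $h=U\eta\,U'\eta'$, whose only nonzero eigenvalue is $1$. Since $\|W^0\|^2=1$, the limit is $\chi_1^2$. Since $\|W\|^2=2$, the printed formula would give $\chi_1^2+1$.

**Example A.2.2** (The Lindeberg condition). Take $\mu=\mu_1=\sum_{j\ge1}\sigma_j^{1/4}b_j$ and $\gamma=1/10$. Summing geometric series on each side of $\sigma_j=\sqrt\alpha$ gives

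$$s_n^2=(1+\kappa)\sum_{j\ge1}\frac{\sigma_j^{7/2}}{(\alpha+\sigma_j^2)^2}\asymp\alpha^{-1/4},\qquad \left(\frac{n\alpha}{\pi_n}\right)^2\asymp n\alpha^{7/4}.$$

Thus $\alpha=n^{-5/9}$ gives the first regime. By continuity in $\alpha$, some choice $\alpha\asymp n^{-4/7}$ gives the third for all large $n$. In both cases $n\alpha\to\infty$, $n\alpha^2\to0$, and $\pi_n\lesssim n\alpha$, so Assumption 4.2 holds.

If $\zeta_j=0$, then $|\xi_n|\lesssim\alpha^{-1/2}=o(\sqrt n)$ and (L) holds. So parts 1 and 3 are not vacuous.

Now let $\zeta_j$ be symmetric, with $\zeta_j^2=2^{j^2}$ with probability $2^{-j^2}$ and $\zeta_j=0$ otherwise. Choose $j_n$ with $\sigma_{j_n}\asymp\sqrt\alpha$, and let $E_n=\{J=j_n,\ \zeta_{j_n}\ne0\}$. Since $j_n\asymp\log n$, we have $n\Pr(E_n)\to0$. Therefore

$$\mathbb E\left[\xi_n^2\mathbf 1\{\xi_n^2>n\}\right]\ge\mathbb E[\xi_n^2\mathbf 1_{E_n}]-n\Pr(E_n)\ge\frac{\sigma_{j_n}^{7/2}}{s_n^2(\alpha+\sigma_{j_n}^2)^2}-o(1).$$

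The right side stays bounded away from zero, so (L) fails. Here $\mu_0=0$ and $Q=0$, so the printed theorem asserts an $N(0,1)$ limit in both regimes. By (A.5) and the Lindeberg–Feller theorem, this convergence does not hold.

## A.3 Spectral Regularization

BF extend their rates to estimators $\hat\varphi_g=g_\alpha(\hat K^*\hat K)\hat K^*\hat r$ using perturbation bounds for powers and logarithms of operators. With the operator $A$, it is enough to use the Löwner–Heinz inequality: if $0\le L_1\le L_2$ and $\theta\in(0,1]$, then $L_1^\theta\le L_2^\theta$; see Pedersen (1972). Comparisons of this kind are familiar in learning theory; see Blanchard and Mücke (2018).

Put $q_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. For $\alpha\le1$, the next assumption follows from those in Section A.1 of BF.

**Assumption A.3.1.** *(i) $\|K\|^2\vee\|\hat K\|^2\le\Lambda$ a.s., and $\alpha\le1$. (ii) The function $s:[0,\Lambda]\to[0,\infty)$ is nondecreasing, and $s(\lambda)/\lambda^{\beta/2}$ is nonincreasing, where $\beta>0$. (iii) The function $g_\alpha$ is Borel and, uniformly on $[0,\Lambda]$,*

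$$|g_\alpha|\lesssim\alpha^{-1},\qquad \lambda^{1/2}|g_\alpha|\lesssim\alpha^{-1/2},\qquad |q_\alpha|\lesssim1,\qquad \lambda^{\beta/2}|q_\alpha|\lesssim\alpha^{\beta/2}.$$

**Theorem A.1.** *Let Assumption A.3.1 and the moment bounds of Assumption 3.2 hold, and put $t_n=\Lambda\wedge(\alpha+\rho_{1n}^{1/(\beta\vee1)})$. If $\varphi_1=s(K^*K)\psi$, then*

$$\|\hat\varphi_g-\varphi_1\|^2=O_P\left(\delta_n/\alpha+s^2(t_n)\right).$$

*If $\varphi_1=s(K^*K)K^*\psi$ and the bounds of Assumption 3.3 also hold, in the setting of Section 3.2, then*

$$\|\hat\varphi_g-\varphi_1\|_\infty=O_P\left(\delta_n^{1/2}/\alpha+(\rho_{2n}/\alpha)^{1/2}+s(t_n)\right).$$

For $s(\lambda)=\lambda^{\beta/2}$, we have $s^2(t_n)\lesssim\alpha^\beta+\rho_{1n}^{\beta\wedge1}$. For $s(\lambda)=\log^{-\beta/2}(1/\lambda)$ with $\Lambda\le\exp(-1)$, we have $s^2(t_n)\lesssim\log^{-\beta}(1/\alpha)+\log^{-\beta}(1/\rho_{1n})$. These bounds imply the rates in Section A.1 of BF, and they remove the extra logarithm at $\beta=1$.

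*Proof.* Let $|A|=(A^*A)^{1/2}$, so that $|A|^2=\operatorname{diag}(K^*K,KK^*)$. Since $\|\hat A-A\|=\|\Delta\|$, we have $|A|^2\le L:=2|\hat A|^2+2\|\Delta\|^2I$. Write $\beta=k+\theta$ with an integer $k\ge0$ and $\theta\in(0,1]$. The operators $A$ and $\hat A$ are normal, and $\|A^k-\hat A^k\|\lesssim\|\Delta\|$ by telescoping. The Löwner–Heinz inequality then gives

$$\big\||A|^\beta x\big\|=\big\||A|^\theta A^kx\big\|\lesssim\|L^{\theta/2}\hat A^kx\|+\|\Delta\|\|x\|\lesssim\big\||\hat A|^\beta x\big\|+\|\Delta\|^{\beta\wedge1}\|x\|.$$

Hence $\big\||A|^\beta q_\alpha(|\hat A|^2)\big\|\lesssim t^{\beta/2}$, where $t=\Lambda\wedge(\alpha+\|\Delta\|^{2/(\beta\vee1)})=O_P(t_n)$. Assumption A.3.1 (ii) gives $s(\lambda)\le s(a)\{1+(\lambda/a)^{\beta/2}\}$ for all $a\in(0,\Lambda]$. Apply this with $a=t$, take adjoints, and then apply it with $a=t_n$. The result is

$$\big\|q_\alpha(|\hat A|^2)\,s(|A|^2)\big\|\lesssim s(t)=O_P(s(t_n)). \tag{A.8}$$

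The first claim follows from the upper block of (A.8) and

$$\hat\varphi_g-\varphi_1=g_\alpha(\hat K^*\hat K)\hat K^*e-q_\alpha(\hat K^*\hat K)\varphi_1 .$$

For the second claim, put $w=s(KK^*)\psi$, so that $\varphi_1=\hat K^*w-\Delta^*w$. The last display becomes

$$\hat\varphi_g-\varphi_1=\hat K^*\left\{g_\alpha(\hat K\hat K^*)(e-\hat K\Delta^*w)-q_\alpha(\hat K\hat K^*)w\right\}+\Delta^*w .$$

By the lower block of (A.8), the term in braces has norm $\lesssim\|e\|/\alpha+\|\Delta\|/\sqrt\alpha+s(t)$. The claim follows because $\|\hat K^*\|_{2,\infty}=O_P(1)$ and $\|\Delta\|\lesssim\|\Delta^*\|_{2,\infty}=O_P(\rho_{2n}^{1/2})$. $\square$
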